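# Weighted low-rank Hankel matrix optimization remains hard when the rank is overestimated by a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted low-rank Hankel matrix optimization is a standard model for time series with missing or unreliable values. In experiments, penalized alternating projections handle general weights and tolerate an overestimated rank. We show that, unless P = NP, no polynomial-time method has a worst-case guarantee of this kind. For a partially observed 0/1 series of length $n$, the minimum rank of a Hankel completion is NP-hard to approximate within $n^{1/16-\epsilon}$, over every field. For strictly positive weights with an exponentially large ratio, the optimal value is NP-hard to approximate within $2^{n^b}$ for any fixed $b$, even if the rank bound may be exceeded by the factor $n^{1/40-\epsilon}$. The same holds for the quadratic penalty problem with a large penalty parameter. We also prove that real Hankel completion is $\exists\mathbb R$-complete. Our instances are specially constructed, and nothing is claimed for uniform weights or random sampling.

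**Keywords** Hankel matrix · Matrix completion · Hardness of approximation · Alternating projections · Time series

**Mathematics Subject Classification** 15A83 · 65F55 · 68Q17 · 90C26 · 93B15

## 1 Introduction

This paper concerns the worst-case complexity of the problem

$$\min\ f(X):=\tfrac12\|W\circ(X-A)\|^2,\quad\text{s.t. } X\in\mathbb M_r\cap\mathbb H. \tag{1}$$

Here $\mathbb H$ is the space of real or complex $\ell\times\ell$ Hankel matrices, $\mathbb M_r$ is the set of matrices of rank at most $r$, $\|\cdot\|$ is the Frobenius norm, and $\circ$ is the entrywise product. The data $A$ and the weights $W\ge0$ are Hankel. We ask whether (1) becomes tractable if we accept both a larger objective value and a much larger rank.

We first recall the time series setting. We then discuss earlier work and describe our results.

### 1.1 Missing values in time series

Let $n=2\ell-1$. A series $\mathbf x=(x_0,\dots,x_{n-1})$ defines the matrix $\mathcal H(\mathbf x)=(x_{p+q})_{0\le p,q<\ell}$. If $\mathbf x$ obeys a linear recurrence of order $r$, as a sum of $r$ exponentials does, then this matrix has rank at most $r$.

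A *partial series* $(\Omega,\mathbf a)$ prescribes values $a_t$ at the times $t\in\Omega$. A *completion* is a series with $x_t=a_t$ on $\Omega$, and its *rank* is that of $\mathcal H(\mathbf x)$. Give weight one to the observed entries and weight zero to the others. The completions of rank at most $r$ are then the feasible points of (1) with $f=0$. The same problem arises in realizing a linear system from an incomplete impulse response. Over a finite field, it arises in finding a short shift register for a sequence with erasures.

### 1.2 On algorithms and lower bounds

If only the end of the series is missing, the shortest recurrence is found in polynomial time [9, 12]. If the observed times are random and the signal is incoherent, efficient methods recover it with high probability [3, 5]. See [7] for a survey and [11] for rank-one approximation.

For general weights, Shen, Chen, Qi and Xiu [17] considered the penalty problem

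$$\min_{X\in\mathbb H}\ F_{\rho,r}(X):=f(X)+\tfrac\rho2\operatorname{dist}^2(X,\mathbb M_r). \tag{2}$$

Their penalized method of alternating projections (pMAP) is

$$X^{\nu+1}=\frac{W\circ W\circ A+\rho\,\Pi_{\mathbb H}\Pi_{\mathbb M_r}(X^\nu)}{W\circ W+\rho}, \tag{3}$$

where $\Pi$ denotes a nearest-point projection and the division is entrywise. They proved that accumulation points are stationary, and that convergence is linear when $W>0$ and there is a large singular value gap. In one of their experiments, pMAP recovered signals of rank 15 for every input rank from 15 to 30. It is natural to ask whether some overestimate of the rank gives a guarantee for all weights.

For unstructured matrices, completion and weighted approximation are NP-hard [8, 14], and real completion is $\exists\mathbb R$-complete [18]. Hardness with a relaxed rank bound is studied in [4, 10]. These reductions do not carry over to (1). A Hankel matrix of rank $r$ has only $2r$ degrees of freedom, so a large matrix of low rank is in general not a submatrix of a low-rank Hankel matrix. We know of no published inapproximability result for Hankel completion. The nearest analogue is the theorem of Pitt and Warmuth [15] on the smallest finite automaton consistent with given examples.

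### 1.3 Our approach and main contributions

We prove the following, for any fixed $\epsilon>0$ and $b\in\mathbb N$.

(i) Over every field, the minimum rank of a completion of a partial 0/1 series is NP-hard to approximate within $n^{1/16-\epsilon}$ (Theorem 1).

(ii) Allow $W$ to take two positive values with an exponentially large ratio. Then (1) is NP-hard to approximate within $2^{n^b}$, even by matrices of rank $rn^{1/40-\epsilon}$. The same holds for (2) when $\rho$ is part of the input (Theorem 2).

(iii) Every system of quadratic equations over $\mathbb R$ or $\mathbb C$ with rational coefficients is equivalent to a Hankel completion problem of polynomial size (Theorem 3). As a consequence, with zero weights pMAP may need doubly exponentially many steps to halve its error (Corollary 1).

For (i) and (ii), we turn a graph into a partial series whose minimum rank is, up to a factor 16, a known multiple of the chromatic number. Each vertex is placed on a parabola and is given a sequence of bivariate polynomials. The observed zeros confine these polynomials to polygons that exclude the neighbours of the vertex. The vertices of an independent set can all use the powers of one polynomial, and so share one recurrence. Conversely, a completion of low rank yields a short recurrence over a function field, whose irreducible factors colour the graph.

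Several ingredients have a history. Reductions from colouring to matrix completion go back to [14], and recurrences with many long runs of zeros appear in [1]. Lemma 3 is a finite form of Fatou's classical lemma on recurrent sequences. We also recall that the closest vector hardness proof in [13] reconstructs algebraic functions from power sums and examines their valuations. No result of that work is used here.

Section 2 gives the construction, and Sect. 3 treats exact completion. Section 4 extends the argument to positive weights. Section 5 proves (iii), and Sect. 6 concludes.

## 2 Encoding a graph in a time series

This section defines the hard instances and proves the upper bound on their rank.

### 2.1 Notation

We write $\sigma_k(X)$ for the $k$th largest singular value of $X$. For a polynomial $P(w)=\sum_hP_hw^h$ and a sequence $\xi$, we put $(P(S)\xi)_j=\sum_hP_h\xi_{j+h}$. The *minimal polynomial* of a recurrent sequence $\xi$ is the monic generator of the ideal $\{P:P(S)\xi=0\}$. If its degree is $d\ge1$, then $\det(\xi_{p+q})_{0\le p,q<d}\ne0$.

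For a complex polynomial $p$, let $\|p\|_1$ be the sum of the moduli of its coefficients. Its Mahler measure $M(p)$ is the geometric mean of $|p|$ on the unit torus, and is multiplicative. If the partial degrees of $p$ sum to $D$, then [2, Sect. 1.6]

$$M(p)\le\max_{\text{unit torus}}|p|\le\|p\|_1\le2^DM(p). \tag{4}$$

Throughout, $G$ is a simple graph on $\{1,\dots,m\}$ with $m\ge2$. Its chromatic number is $\chi$, and $i\sim k$ denotes adjacency. We use Zuckerman's derandomization of a theorem of Feige and Kilian.

**Proposition 1** [6, 19] *For every fixed $\delta\in(0,\frac12)$, it is NP-hard to distinguish graphs with $\chi\le m^\delta$ from graphs with $\chi\ge m^{1-\delta}$.*

### 2.2 The construction

Put $\alpha_k=(k,k^2)$ and $\Delta_i=\operatorname{conv}\{\alpha_k:k\not\sim i\}$, so that $\alpha_i\in\Delta_i$. For $e\in\mathbb Z^2$, let $\deg_k(e)=2ke_1-e_2$. Since $\deg_k(\alpha_l)=k^2-(k-l)^2$, every lattice point $e\in j\Delta_i$ satisfies

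$$j(k^2-m^2)\le\deg_k(e)\le j(k^2-1)\quad\text{if }k\sim i, \tag{5}$$

$$\deg_i(e)\le ji^2-1\quad\text{if }e\ne j\alpha_i. \tag{6}$$

Note also that $\deg_i(j\alpha_i)=ji^2$.

Fix an integer $J>m$ and set

$$(L_1,L_2,L_3)=(2Jm,\,2Jm^2,\,m),\qquad K=8L_1L_2L_3,\qquad \ell=JK.$$

Thus $n=64J^3m^4-1$. Let $\mathcal B$ and $\mathcal B'$ be the sets of lattice points in $\prod_h[0,L_h)$ and $\prod_h[0,2L_h)$. Then $|\mathcal B|=K/8$. The additive map

$$\iota(e_1,e_2,e_3)=e_1+2L_1e_2+4L_1L_2e_3$$

is a bijection from $\mathcal B'$ onto $\{0,\dots,K-1\}$.

**Definition 1** The partial series $\mathbf a(G,J)$ is defined as follows. Let $1\le i\le m$, $0\le j\le2J-2$ and $e\in j\Delta_i\cap\mathbb Z^2$. The entry at time

$$t(i,j,e)=(j+1)K+\iota(e_1,e_2,i-1)$$

is 1 if $e=j\alpha_i$, and is missing otherwise. All remaining entries are 0.

To a completion $\mathbf x$ we attach the polynomials

$$\varphi_{ij}(y,z)=\sum_{e\in j\Delta_i\cap\mathbb Z^2}x_{t(i,j,e)}\,y^{e_1}z^{e_2},\qquad \Phi_j(y,z,s)=\sum_{i=1}^ms^{i-1}\varphi_{ij}(y,z).$$

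The exponents of $\Phi_j$ lie in $\mathcal B$, and $\varphi_{i0}=1$.

**Lemma 1** *There is an integer completion of $\mathbf a(G,J)$, with entries in $[0,m^{2J}]$, that obeys a recurrence of order $2\chi K$ over every field.*

**Proof** Take a proper colouring $c$ with $\chi$ colours. For each colour $\gamma$, put $u_\gamma=\sum_{c(k)=\gamma}y^kz^{k^2}$, and let $\varphi_{ij}=u_{c(i)}^j$. The exponents of $\varphi_{ij}$ lie in $j\Delta_i$. Its coefficient at the vertex $j\alpha_i$ is 1, and all its coefficients lie in $[0,m^j]$. Hence these polynomials define a completion, and

$$\sum_tx_t\tau^t\equiv\sum_{i=1}^m\frac{\tau^{K+\iota(0,0,i-1)}}{1-\tau^Ku_{c(i)}(\tau,\tau^{2L_1})}\pmod{\tau^n}.$$

There are $\chi$ distinct denominators, and all numerators and denominators have degree less than $2K$. The sum is therefore $p/q$, with $q(0)=1$ and $\deg p,\deg q<2\chi K$. Comparing coefficients gives the recurrence. □

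**Lemma 2** *For every completion $\mathbf x$, some $\chi K/8$ columns of $\mathcal H(\mathbf x)$ form the matrix, in monomial bases, of the map*

$$(p_0,\dots,p_{\chi-1})\mapsto\Big(\sum_{h<\chi}p_h\Phi_{j+h}\Big)_{0\le j<J}, \tag{7}$$

*where the $p_h$ are polynomials with exponents in $\mathcal B$.*

**Proof** Take the columns $(h+1)K-\iota(e)$ with $0\le h<\chi$ and $e\in\mathcal B$. Write the row indices as $jK+\iota(e')$ with $0\le j<J$ and $e'\in\mathcal B'$.

Nonzero entries of $\mathbf x$ occur only at times $(j'+1)K+\iota(e'')$ with $e''\in\mathcal B$. Since $e+e''\in\mathcal B'$, such a time is the sum of the row and column indices exactly when $j'=j+h$ and $e'=e+e''$. The matrix entry is therefore the coefficient of $\Phi_{j+h}$ at $e'-e$. □

## 3 Hardness of exact completion

We now show that Lemma 1 is optimal up to a constant factor.

### 3.1 Growth of recurrent sequences

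A *degree function* on a field $\mathbb K$ is the negative of a valuation with integer values. Thus $\deg0=-\infty$, $\deg(uv)=\deg u+\deg v$ and $\deg(u+v)\le\max(\deg u,\deg v)$. For each degree function we fix a rational-valued extension to the algebraic closure of $\mathbb K$.

**Lemma 3** *Let $\xi$ be a sequence in $\mathbb K$ with minimal polynomial $P$ of degree $d\ge1$, and let $D=\det(\xi_{p+q})_{0\le p,q<d}$. Suppose that, for some integers $\beta,\gamma\ge0$,*

$$\deg\xi_j\le\gamma\ \ (0\le j<J),\qquad\deg D\ge-\beta,\qquad J\ge d\gamma+\beta+2d.$$

*Then every root of $P$ has degree at most 0.*

**Proof** Let $H_h=(\xi_{h+p+q})_{0\le p,q<d}$. Then $H_h=H_0C^h$, where $C$ is the companion matrix of $P$. Take $h=d\gamma+\beta+1$, so that $H_h$ involves only indices below $J$.

Up to sign, every minor of $C^h$ is a maximal minor of $[H_0\ \ H_h]$ divided by $D$. It therefore has degree at most $d\gamma+\beta$. The same bound holds for the elementary symmetric functions $E_a(\zeta_1^h,\dots,\zeta_d^h)$, where $\zeta_1,\dots,\zeta_d$ are the roots of $P$.

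Suppose that exactly $a\ge1$ roots have positive degree, counted with multiplicity. Let $\kappa$ be the sum of their degrees. Their product is the unique term of largest degree in $E_a(\zeta_1,\dots,\zeta_d)\in\mathbb K$, so $\kappa$ is a positive integer. For the same reason,

$$\deg E_a(\zeta_1^h,\dots,\zeta_d^h)=h\kappa>d\gamma+\beta,$$

a contradiction. □

### 3.2 Rank and chromatic number

**Proposition 2** *Let $J\ge m^4$. Over any field $\mathbb F$, every completion of $\mathbf a(G,J)$ has rank at least $\chi K/8$.*

**Proof** Suppose not. By Lemma 2, the map (7) has a nonzero kernel element. Dividing by its last nonzero $p_h$ gives a recurrence of order less than $\chi$ over $\mathbb F(y,z,s)$. Keep the terms $\Phi_j$ with $j<J$, and continue them to an infinite sequence by this recurrence. Let $P$ be the minimal polynomial of that sequence. Its degree $d$ satisfies $1\le d<\chi\le m$.

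*The polynomial $P$ does not depend on $s$.* The determinant $D$ of Lemma 3 is a nonzero polynomial of degree at most $d(m-1)$ in $s$. First apply the lemma to the degree in $s$, with $(\beta,\gamma)=(0,m-1)$. Then apply it to $-\operatorname{ord}_\pi$ for each irreducible $\pi\in\mathbb F(y,z)[s]$, with $(\beta,\gamma)=(d(m-1),0)$. It follows that the coefficients of $P$, as functions of $s$, have no finite or infinite pole. Hence $P\in\mathbb F(y,z)[w]$.

Consequently each coefficient sequence $(\varphi_{ij})_j$ is recurrent over $\mathbb F(y,z)$. Its minimal polynomial $P_i$ divides $P$ and has degree $d_i\ge1$. We regard $\deg_k$ as a degree function on $\mathbb F(y,z)$, assigning to a polynomial the largest value of $\deg_k$ on its exponents.

*If $k\sim i$, every root $\zeta$ of $P_i$ has $\deg_k\zeta\le k^2-1$.* Put $\xi_j=z^{j(k^2-1)}\varphi_{ij}$. By (5), for $j<J$ every monomial of $\xi_j$ has degree in $[-jm^2,0]$. Every monomial of the corresponding determinant $D$ thus has degree at least $-m^2d_i(d_i-1)$. Since $m^2d_i(d_i-1)+2d_i\le m^4$, Lemma 3 applies with $\gamma=0$. It gives $\deg_k(z^{k^2-1}\zeta)\le0$, which is the claim because $\deg_kz=-1$.

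*Some root $\zeta_i$ of $P_i$ has $\deg_i\zeta_i\ge i^2$.* By (6) and the observed ones, $\deg_i\varphi_{ij}=ji^2$ for $j<J$. If all roots had smaller degree, the coefficient of $w^{d_i-h}$ in $P_i$ would have degree below $hi^2$ for each $h\ge1$. The recurrence would then give $\deg_i\varphi_{i,d_i}<d_ii^2$, which is false.

Colour vertex $i$ by the monic irreducible factor of $P$ that vanishes at $\zeta_i$. This factor divides $P_i$. It does not divide $P_k$ for $k\sim i$, since all roots $\zeta$ of $P_k$ have $\deg_i\zeta\le i^2-1$. The colouring is therefore proper and uses at most $d<\chi$ colours, a contradiction. □

**Theorem 1** *Fix $\epsilon\in(0,\frac1{16})$. Given a partial 0/1 series of length $n$ and an integer $r$, it is NP-hard to distinguish the following cases.*

*(a) Over every field, some completion has rank at most $r$.*

*(b) Over every field, every completion has rank greater than $rn^{1/16-\epsilon}$.*

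**Proof** Use Proposition 1 with $\delta=\epsilon$, and take $J=m^4$ and $r=2K\lfloor m^\epsilon\rfloor$. Then $n<64m^{16}$, and the instance is computable in polynomial time.

If $\chi\le m^\epsilon$, Lemma 1 gives (a). If $\chi\ge m^{1-\epsilon}$, Proposition 2 bounds every rank from below by $rm^{1-2\epsilon}/16$. This exceeds $rn^{1/16-\epsilon}$ for large $m$. □

**Remark 1** In case (a), problem (1) with 0/1 weights has optimal value zero. Theorem 1 thus excludes every finite approximation factor for $f$, even with the enlarged rank. Since Lemma 1 supplies a recurrence, the theorem also applies to the shortest recurrence consistent with the observations.

## 4 Extension to positive weights

With positive weights the observations are matched only approximately. Factorization is unstable under perturbation, so the preceding proof no longer applies. We replace irreducible factors by clusters of roots.

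### 4.1 A lower bound on singular values

**Proposition 3** *Let $m$ exceed a suitable absolute constant, and let $J=m^{12}$ and $\Lambda\ge2^n$. Every complex completion $\mathbf x$ of $\mathbf a(G,J)$ with $\max_t|x_t|\le\Lambda$ satisfies*

$$\sigma_{\chi K/8}(\mathcal H(\mathbf x))>\Lambda^{-n}.$$

We keep these hypotheses throughout this subsection. All constants in $O(\cdot)$ are absolute. Since $n>J^3$, any factor $2^{O(J^2)}$ is at most $\Lambda$, and we use this without comment. In particular, $\|\Phi_j\|_1\le\Lambda^2$. We put $\varphi_{ij}=0$ for $j>2J-2$.

We first show that a decaying sequence has no use for large characteristic roots. Let $P^\flat$ be the monic polynomial formed from the roots of $P$ of modulus at most $1/2$, with their multiplicities.

**Lemma 4** *Let $\deg P\le m^2$ and $M(P)\ge2^{-m^2}$. Suppose that $|\xi_j|\le\Lambda^{2-4j}$ for all $j$, and that $|(P(S)\xi)_j|\le\Lambda^{1-4J}$ for $j<J/2$. Then $|(P^\flat(S)\xi)_j|\le\Lambda^{-J}$ for all $j$.*

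**Proof** Write $P=cP^\flat U$ with $U(0)=1$. Then $\|U\|_1\le3^{m^2}$ and $|c|\ge4^{-m^2}$. Put $v=P^\flat(S)\xi$. For $j\ge J/2$ we have $|v_j|\le\Lambda^{3-2J}$. For $j<J/2$ we have

$$\Big|v_j+\sum_{h\ge1}U_hv_{j+h}\Big|\le\Lambda^{2-4J}.$$

Backward induction gives $|v_j|\le3^{m^2J}\Lambda^{3-2J}\le\Lambda^{-J}$. □

**Proof of Proposition 3** Suppose that $\sigma_{\chi K/8}(\mathcal H(\mathbf x))\le\Lambda^{-n}$. Define

$$\mathbb T_0=\{|y|=|z|=1\},\qquad\mu_0=\Lambda^4,$$

$$\mathbb T_k=\{|y|=\Lambda^{8k},\ |z|=\Lambda^{-4}\},\qquad\mu_k=y^kz^{k^2}\quad(1\le k\le m).$$

Let $\psi_i^k$ be the sequence with terms $\psi^k_{ij}=\varphi_{ij}/\mu_k^j$, and let $\Psi_s^k=\sum_is^{i-1}\psi_i^k$. For $k\ge1$, a monomial with exponent $e$ has modulus $\Lambda^{4\deg_k(e)}$ on $\mathbb T_k$. On that torus, (5) and (6) therefore give

$$|\psi_{ij}^k|\le\Lambda^{2-4j}\ \ (i\sim k),\qquad|\psi_{kj}^k-1|\le\Lambda^{-2}\ \ (j\le2J-2). \tag{8}$$

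**Step 1** *(Pointwise recurrences.)* Let $0\le k\le m$, $(y,z)\in\mathbb T_k$ and $|s|=1$. We claim that some polynomial $P$ of degree less than $\chi$, with a coefficient vector of Euclidean norm one, satisfies

$$|(P(S)\Psi_s^k)_j|\le\Lambda^{-4J}\quad(j<J). \tag{9}$$

By Lemma 2 and interlacing of singular values, (7) maps some unit vector $(p_h)$ to a vector of norm at most $\Lambda^{-n}$. Choose $h_0$ with $\|p_{h_0}\|_1\ge m^{-1/2}$. Let $D$ be any maximal minor of the $J\times\chi$ polynomial matrix $(\Phi_{j+h})$. Replacing column $h_0$ by the right side of (7) turns $D$ into $p_{h_0}D$. Hence $\|p_{h_0}D\|_1\le\Lambda^{O(m)-n}$. All partial degrees are $O(Jm^3)$, so (4) gives $\|D\|_1\le\Lambda^{O(m)-n}$.

The degree of $D$ in $y$ is at most $2Jm^2$. Thus $|D|\le\Lambda^{O(Jm^3)-n}\le\Lambda^{-5Jm}$ at the given point. Since $|\mu_k|\ge1$ there, the maximal minors of $(\Psi^k_{s,j+h})$ obey the same bound. By the Cauchy–Binet formula, the smallest singular value of this matrix is at most $\Lambda^{-4J}$. This proves (9).

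**Step 2** *(A filter that separates a vertex from its neighbours.)* Fix $k\ge1$, and put $d=m^2$. At a point of $\mathbb T_k$, let $P$ be the product of the polynomials of Step 1 over all $m$th roots of unity $s$. Each $\psi_i^k$ is the average of $s^{1-i}\Psi_s^k$ over these roots. By (4), (8) and (9), Lemma 4 applies to $P$ and $\psi_i^k$ for every $i\sim k$. Thus $Q=P^\flat/P^\flat(1)$ satisfies

$$Q(1)=1,\qquad\|Q\|_1\le3^d,\qquad|(Q(S)\psi_i^k)_j|\le\Lambda^{-J}\quad(i\sim k). \tag{10}$$

We need a filter that depends polynomially on the point. Identify polynomials of degree at most $d$ with vectors in $\mathbb C^{d+1}$. Let $B(y,z)$ be the matrix of the map

$$Q\mapsto\big((Q(S)\psi_i^k)_j\big)_{i\sim k,\ j<m^3},$$

and put $\Gamma=I+\Lambda^{2J}B^*B$. Let $\mathbf 1$ be the all-ones vector. The minimizer of $Q^*\Gamma Q$ subject to $Q(1)=1$ is $\operatorname{adj}(\Gamma)\mathbf 1/\eta$, where $\eta=\mathbf 1^T\operatorname{adj}(\Gamma)\mathbf 1>0$. By (10), the minimum is at most $9^d+m^4\le16^d$. Define

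$$\widehat Q_k=\operatorname{adj}(\Gamma)\mathbf 1\big/\max_{\mathbb T_k}\eta.$$

On $\mathbb T_k$, the conjugates of $y$ and $z$ are constant multiples of $1/y$ and $1/z$. So the entries of $\Gamma$ are Laurent polynomials with exponents $O(m^5)$, and the coefficients of $\widehat Q_k$ are Laurent polynomials with exponents $O(m^7)$. Everywhere on $\mathbb T_k$,

$$\|\widehat Q_k\|_1\le8^d,\qquad|(\widehat Q_k(S)\psi_i^k)_j|\le4^d\Lambda^{-J}\quad(i\sim k,\ j<m^3). \tag{11}$$

Let $g_k=(\widehat Q_k(S)^{2m}\psi_k^k)_0$, a Laurent polynomial with exponents $O(m^8)$. At a point where $\eta$ is largest, $\widehat Q_k(1)=1$. There (8) gives $|g_k-1|\le8^{2md}\Lambda^{-2}\le1/2$.

**Step 3** *(Transfer to one point.)* Consider a Laurent polynomial with exponents at most $E\ge1$ in absolute value. By Cauchy's coefficient estimate, its maxima on $\mathbb T_k$ and $\mathbb T_0$ differ by a factor at most $\Lambda^{O(mE)}$. Hence (11) holds on $\mathbb T_0$ with an extra factor $\Lambda^{O(m^8)}$, and $\max_{\mathbb T_0}|g_k|\ge\Lambda^{-O(m^9)}$.

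By (4), the product $\prod_k(g_k/\max_{\mathbb T_0}|g_k|)$ has Mahler measure at least $2^{-O(m^9)}\ge1/\Lambda$. Each factor has modulus at most one on $\mathbb T_0$. So at some point of $\mathbb T_0$, all factors have modulus at least $1/\Lambda$. Fix this point for the rest of the proof.

Write $\psi_i=\psi_i^0$, $\Psi_s=\Psi_s^0$ and $Q_k(w)=\widehat Q_k(\Lambda^4w/\mu_k)$. Then

$$(\widehat Q_k(S)\psi_i^k)_j=(\Lambda^4/\mu_k)^j(Q_k(S)\psi_i)_j,\qquad g_k=(Q_k(S)^{2m}\psi_k)_0.$$

Put $\Theta=\Lambda^{c_0m^8}$, with $c_0$ a sufficiently large absolute constant. For all $k$, all $i\sim k$ and all $j<m^3$, we obtain

$$\|Q_k\|_1\le\Theta,\qquad|(Q_k(S)\psi_i)_j|\le\Theta\Lambda^{-J},\qquad|g_k|\ge\Theta^{-m}. \tag{12}$$

Note that $\Lambda^{-J}=\Theta^{-m^4/c_0}$.

**Step 4** *(Clusters of roots.)* From now on, $s$ ranges over the $m^2$ roots of $s^{m^2}=1$. We have $|\Psi_{s,j}|\le\Lambda^{2-4j}$. By Step 1 and Lemma 4, there is a monic polynomial $P_s$ of degree less than $\chi$, with all roots in $|w|\le1/2$, such that $|(P_s(S)\Psi_s)_j|\le\Lambda^{-J}$ for all $j$.

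Let $\widetilde\Psi_s$ be the exact solution of this recurrence with the same first $\deg P_s$ terms as $\Psi_s$. By forward induction, the two sequences differ by at most $\Lambda^{1-J}$ for $j\le J$. Define the rational functions

$$R_s(w)=\sum_{j\ge0}\widetilde\Psi_{s,j}w^{-j-1},\qquad T_i=m^{-2}\sum_ss^{1-i}R_s.$$

For $j\le J$, the coefficient of $w^{-j-1}$ in $T_i$ is within $\Lambda^{1-J}$ of $\psi_{ij}$. All these functions have the common denominator $P_*=\prod_sP_s$, of degree at most $m^3$.

Let $\mathcal U$ be the union of the open discs of radius $\theta=\Theta^{-10}$ about the roots of $P_*$. We call its connected components *clusters*. There are at most $m^3$ clusters, each of diameter at most $2m^3\theta$, and their boundaries have total length less than one. Since $\|P_sR_s\|_1\le\Lambda^3$,

$$|T_i|\le\Lambda^3\theta^{-m}\quad\text{on }\partial\mathcal U. \tag{13}$$

Call $N=\sum_{j\ge0}N_jw^{-j-1}$ *negligible* if $P_*N$ is a polynomial and $|N_j|\le\Theta^2\Lambda^{-J}$ for $j<m^3$. The coefficients of $P_*N$ involve only these $N_j$. Hence, for large $m$,

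$$|N|\le\Lambda\Theta^2\Lambda^{-J}\theta^{-m^3}\le\Theta^{-m^3}\quad\text{on }\partial\mathcal U. \tag{14}$$

**Step 5** *(The clusters colour the graph.)* Let $\oint_Z$ denote integration over the positively oriented boundary of a cluster $Z$, divided by $2\pi\sqrt{-1}$. The sum of $\oint_ZQ_k^{2m}T_k$ over all clusters is the coefficient of $w^{-1}$ in the expansion of $Q_k^{2m}T_k$ at infinity. This coefficient is within $\Theta^{2m}\Lambda^{1-J}$ of $g_k$. By (12), we can choose a cluster $Z_k$ with

$$\Big|\oint_{Z_k}Q_k^{2m}T_k\Big|\ge\Theta^{-2m}. \tag{15}$$

By (13) and (15), $|Q_k|\ge\Theta^{-2}\theta^{1/2}=\Theta^{-7}$ somewhere on $\partial Z_k$. On the closure of $Z_k$, the polynomial $Q_k$ varies by at most $m^2\Theta\cdot2m^3\theta\le\Theta^{-8}$. Therefore $|Q_k|\ge\theta$ on that closure.

Let $i\sim k$. By (12), $Q_kT_i$ is a polynomial plus a negligible function $N$. Cauchy's theorem and (14) give

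$$\Big|\oint_{Z_k}Q_i^{2m}T_i\Big|=\Big|\oint_{Z_k}\frac{Q_i^{2m}N}{Q_k}\Big|\le\Theta^{2m+10-m^3}<\Theta^{-2m}.$$

Comparison with (15) for the vertex $i$ shows that $Z_i\ne Z_k$. Thus $k\mapsto Z_k$ is a proper colouring.

**Step 6** *(Counting the colours.)* For each $k$, consider the polynomial

$$\pi_k(s)=\sum_{i=1}^ms^{i-1}\oint_{Z_k}Q_k^{2m}T_i.$$

It has degree less than $m$. By (15), one of its coefficients has modulus at least $\Theta^{-2m}$.

Suppose that $P_s$ has no root in $Z_k$. Then $\oint_{Z_k}Q_k^{2m}R_s=0$. The function $R_s-\sum_is^{i-1}T_i$ is negligible, so $|\pi_k(s)|\le\Theta^{2m-m^3}$. The nodes $s$ are at least $m^{-2}$ apart. If this bound held at $m$ nodes, Lagrange interpolation would bound all coefficients of $\pi_k$ by $\Lambda\Theta^{2m-m^3}<\Theta^{-2m}$, which is false.

So for each $k$, at most $m-1$ of the polynomials $P_s$ have no root in $Z_k$. Since $m(m-1)<m^2$, some $P_s$ has a root in every $Z_k$. The colouring therefore uses at most $\deg P_s<\chi$ colours, a contradiction. □

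### 4.2 Hardness of the weighted and penalized problems

**Theorem 2** *Fix $\epsilon\in(0,\frac1{40})$ and $b\in\mathbb N$. Consider instances with a 0/1 Hankel matrix $A$, integers $r$ and $\omega\ge1$ written in binary, a Hankel matrix $W$ with entries in $\{1,\omega\}$, and $\rho=\omega^2$. Put $\hat r=\lfloor rn^{1/40-\epsilon}\rfloor$. It is NP-hard to distinguish the following cases.*

*(a) Some real $X\in\mathbb M_r\cap\mathbb H$ has $f(X)\le2^n$.*

*(b) Every complex Hankel matrix $X$ has $F_{\rho,\hat r}(X)>2^{n^b}2^n$. In particular, $f>2^{n^b}2^n$ on $\mathbb M_{\hat r}\cap\mathbb H$.*

**Proof** Use Proposition 1 with $\delta=\epsilon$. Take $J=m^{12}$, so that $n<64m^{40}$, and set

$$r=2K\lfloor m^\epsilon\rfloor,\qquad\Lambda=2^{n^b+n},\qquad\omega=\Lambda^{2n}.$$

Form $A$ from $\mathbf a(G,J)$ by filling the missing entries with zeros. Let $W$ equal $\omega$ on the observed entries and 1 elsewhere. This instance has polynomial size.

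If $\chi\le m^\epsilon$, the completion in Lemma 1 has rank at most $r$ and objective value at most $\ell^2m^{4J}\le2^n$.

If $\chi\ge m^{1-\epsilon}$, then $\hat r<\chi K/8$ for large $m$. Suppose that $F_{\rho,\hat r}(X)\le\Lambda^2/2$ for some Hankel matrix $X$. Reset its observed entries to their prescribed values. This gives a completion $\mathbf x$ with entries bounded by $\Lambda$. Both $\|\mathcal H(\mathbf x)-X\|$ and $\operatorname{dist}(X,\mathbb M_{\hat r})$ are at most $\Lambda/\omega$. Hence

$$\sigma_{\chi K/8}(\mathcal H(\mathbf x))\le2\Lambda^{1-2n}\le\Lambda^{-n},$$

contrary to Proposition 3. Since $\Lambda^2/2\ge2^{n^b}2^n$, case (b) holds. □

**Remark 2** The ratio of the weights in Theorem 2 is exponentially large. Problems with a small ratio are a different matter: replacing $W$ by a constant changes $f$ by at most the square of that ratio, so they reduce, up to this factor, to the unweighted case.

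## 5 Universality and slow convergence of pMAP

When the rank is not relaxed, a simpler construction produces arbitrary algebraic sets.

**Theorem 3** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $Q_1,\dots,Q_q\in\mathbb Q[v_1,\dots,v_p]$ have degree at most two. In polynomial time one can construct a rational partial series and an integer $r$ with the following properties.*

*(i) Every completion has rank at least $r$.*

*(ii) Projection onto $p$ specified missing entries is a bijection from the completions of rank $r$ onto $\{v\in\mathbb F^p:Q_1(v)=\dots=Q_q(v)=0\}$. Its inverse is polynomial.*

*Consequently, deciding whether a rational partial series has a real completion of rank at most $r$ is $\exists\mathbb R$-complete.*

**Proof** Put $v_0=1$, $e_i=i+(2p+1)i^2$, $E=2e_p+1$ and $V=\sum_{i=0}^pv_i\tau^{e_i}$. The sums $e_i+e_j$ with $i\le j$ are distinct. We can therefore write $Q_k=\sum_{0\le h<E}c_{kh}[\tau^h]V^2$ with rational $c_{kh}$, where $[\tau^h]$ extracts a coefficient. With $C=\sum_{k,h}c_{kh}\tau^{kE-h}$, this becomes

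$$Q_k(v)=[\tau^{kE}]\,V^2C.$$

Set $L=qE+1$, $r=12L$, $n=42L+1$ and $Y=\tau^{8L}V+\tau^{11L}C$. Let $\mathbf x(v)$ consist of the first $n$ coefficients of $\tau^{r-1}/(1-Y)$. Its rank is at most $r$.

The first $2r$ entries of $\mathbf x(v)$ are those of $\tau^{r-1}(1+Y)$. They are constants, except for $p$ entries equal to $v_1,\dots,v_p$. Moreover, $\deg Y^2<24L$, $\tau^{32L}$ divides $Y^4$, and

$$Y^3\equiv\tau^{24L}V^3+3\tau^{27L}V^2C\pmod{\tau^{30L}}.$$

Since $\deg V^3<3L$, the entry at time $t_k=r-1+27L+kE$ equals $3Q_k(v)$. Define the partial series by observing the constant entries among the first $2r$, and the value 0 at each $t_k$. Every common zero $v$ then gives a completion $\mathbf x(v)$.

In any completion, the leading $r\times r$ block is anti-triangular with ones on its anti-diagonal. This proves (i).

Suppose that a completion has rank $r$. Then the first $r$ columns span all columns, and the first $r$ rows span all rows. Expressing the next column in terms of the first $r$ gives a monic polynomial $P$ of degree $r$ with $(P(S)\mathbf x)_t=0$ for $t<\ell$. This polynomial is determined by the first $2r$ entries. For $j<\ell-r$, the coefficient vector of $w^jP$ is annihilated by the first $r$ rows, and hence by all rows. So the recurrence holds throughout the series.

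A completion of rank $r$ is thus determined by its first $2r$ entries, and equals $\mathbf x(v)$ for a unique $v$. The observations at the times $t_k$ give $Q_k(v)=0$. This proves (ii).

Finally, real solvability of quadratic systems is $\exists\mathbb R$-complete [16]. The completion problem lies in $\exists\mathbb R$, because a rank bound is expressed by a matrix factorization. □

The linear convergence theorem [17, Thm. 3] assumes $W>0$. Without that assumption, even an infinite ratio $\sigma_r/\sigma_{r+1}$ gives no linear rate that is uniform near the solution.

**Corollary 1** *For every $p\ge1$ there is a real instance of (1) with 0/1 weights, $n=O(p^4)$, and a unique solution $\widehat X$, which has rank $r$ and objective value zero. For $0<t<1$ there are feasible points $X^0(t)$, tending to $\widehat X$ as $t\to0$, with the following property. For every $\rho>0$, iteration (3) started at $X^0(t)$ needs at least $\rho\,t^{2-2^{p+1}}/(36\ell)$ steps to halve its distance to $\widehat X$.*

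**Proof** Apply Theorem 3 to the equations $v_{i+1}=v_i^2$ for $i<p$ and $v_p^2=0$. Their only solution is $v=0$.

Let $X^0=\mathcal H(\mathbf x(v))$ with $v_i=t^{2^{i-1}}$. Then $\|X^0-\widehat X\|\ge t$. Only one observation is violated, by $3t^{2^p}$, so $F_{\rho,r}(X^0)\le\frac92\ell\,t^{2^{p+1}}$. By [17, Thm. 2(i)], each step decreases $F_{\rho,r}$ by at least $\frac\rho2\|X^{\nu+1}-X^\nu\|^2$. The Cauchy–Schwarz inequality now gives

$$\|X^\nu-X^0\|^2\le9\nu\ell\,t^{2^{p+1}}/\rho.$$

Halving the distance requires the left side to be at least $t^2/4$. □

## 6 Conclusion

We have shown that general weights make low-rank Hankel optimization hard to approximate in the rank and in the objective at the same time. Unless P = NP, a polynomial-time guarantee within the factors of Theorems 1 and 2 must rely on assumptions about the weights, the sampling pattern or the signal. This applies to pMAP and to every other method.

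We do not expect the exponents $1/16$ and $1/40$ to be optimal, and we do not know whether hardness holds up to $n^{1-\epsilon}$. It would also be useful to identify the deterministic sampling patterns for which a moderate overestimate of the rank does suffice.

## References

1. Bavencoffe, E., Bézivin, J.-P.: Une famille remarquable de suites récurrentes linéaires. Monatsh. Math. **120**, 189–203 (1995)
2. Bombieri, E., Gubler, W.: Heights in Diophantine Geometry. Cambridge University Press, Cambridge (2006)
3. Cai, J.-F., Wang, T., Wei, K.: Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion. Appl. Comput. Harmon. Anal. **46**, 94–121 (2019)
4. Chawin, D., Haviv, I.: New hardness results for low-rank matrix completion. In: Proceedings of MFCS (2025)
5. Chen, Y., Chi, Y.: Robust spectral compressed sensing via structured matrix completion. IEEE Trans. Inf. Theory **60**, 6576–6601 (2014)
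6. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. **57**, 187–199 (1998)
7. Gillard, J., Usevich, K.: Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103 (2022)
8. Gillis, N., Glineur, F.: Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl. **32**, 1149–1165 (2011)
9. Gragg, W.B., Lindquist, A.: On the partial realization problem. Linear Algebra Appl. **50**, 277–319 (1983)
10. Hardt, M., Meka, R., Raghavendra, P., Weitz, B.: Computational limits for matrix completion. In: Proceedings of COLT (2014)
11. Knirsch, H., Petz, M., Plonka, G.: Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. arXiv:2004.11099 (2020)
12. Massey, J.L.: Shift-register synthesis and BCH decoding. IEEE Trans. Inf. Theory **15**, 122–127 (1969)
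13. OpenAI: Manuscript on polynomial-factor hardness of the closest vector problem (2026). Cited from memory, for attribution only
14. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16**, 417–431 (1996)
15. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. J. ACM **40**, 95–142 (1993)
16. Schaefer, M., Štefankovič, D.: Fixed points, Nash equilibria, and the existential theory of the reals. Theory Comput. Syst. **60**, 172–193 (2017)
17. Shen, J., Chen, J.-S., Qi, H.-D., Xiu, N.: A penalized method of alternating projections for weighted low-rank Hankel matrix optimization. Math. Program. Comput. **14**, 417–450 (2022)
18. Shitov, Y.: How hard is the tensor rank? arXiv:1611.01559 (2016)
19. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. **3**, 103–128 (2007)
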